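# A ceiling on safe screening for graph-dominated Laplacian support vector machine

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semi-supervised learning; Support vector machine; Safe screening; Sparsity; Graph Laplacian

## Abstract

Safe screening accelerates Laplacian support vector machine (LapSVM) by fixing dual variables at 0 or 1 before training, so it depends on the sparsity of the dual solution. This paper shows that the sparsity can disappear when the graph regularizer dominates the kernel regularizer. We consider $n$ independent samples with noisy labels and a $k$-nearest neighbor graph with $\log n\ll k\ll n$. Under stated conditions on the input density, the label rate and the two regularization weights, the limit of the dual solution is found in closed form. Almost all labeled samples are support vectors. The largest fraction that any safe rule can fix is asymptotically at most the Bayes error, with equality when the graph weight is at least $1/2$. Under a stronger smallness condition on the kernel weight, a new rule approaches this ceiling. Under the same condition, the rule of Yang and Xu (2018) fixes a vanishing fraction when the weights are bounded and both grow by a fixed factor. Finite-sample bounds are also proved for the unnormalized Laplacian of any connected graph.

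## 1. Introduction

The classifier of a support vector machine (SVM) depends only on its support vectors. Safe screening exploits this fact by determining some dual variables in advance, without changing the solution (Ogawa et al., 2013; Wang et al., 2014; Nguyen et al., 2026). For the Gaussian SVM there is much to gain. Under regularity conditions and with slowly decreasing regularization, the fraction of support vectors tends to twice the Bayes error $R^*$ (Steinwart, 2004). An ideal rule therefore deletes a fraction $1-2R^*$ of the samples.

Laplacian SVM (LapSVM) extends SVM to semi-supervised learning (Belkin et al., 2006; Melacci and Belkin, 2011). It has a kernel regularizer with weight $\gamma_1$ and a graph regularizer with weight $\gamma_2$. Yang and Xu (2018) took the sparsity of LapSVM as their starting point and derived a safe screening rule (SSR) for both parameters. It is natural to ask how much further their screening ratio can be raised.

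This paper answers the question in the regime where the graph term dominates. The answer is the reverse of that for SVM: almost no sample can be deleted, and only the samples whose labels disagree with the Bayes classifier can be fixed. The contributions are the following.

(i) For noisy labels on a $k$-nearest neighbor graph, under conditions (A1)–(A3) of Section 4, the limits of the dual variables and the margins are determined. The best possible screening ratio tends to $R^*$ if $\gamma_2\ge1/2$ and to $0$ if $\gamma_2\le1/4$. For the normalized Laplacian $\gamma_2$ must stay bounded, while for the unnormalized one it may grow.

(ii) A rule is given that is safe for all parameter values. Under a stronger smallness condition on $\gamma_1$, it comes arbitrarily close to the ceiling in a constant number of sweeps. Under this condition and for bounded $\gamma_2$, the ratio of SSR tends to $0$ when both parameters grow by a fixed factor.

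(iii) For the unnormalized Laplacian of any connected graph, the number of samples that can be screened is bounded without any probabilistic assumption. The bound is informative when $\gamma_1$ is small.

The restriction on $\gamma_1$ matters. Suppose that a constant fraction of the $n$ inputs in $\mathbb R^d$ is labeled and $\gamma_2$ is fixed. Then (i) covers the exponential kernel with $\gamma_1=o(n^{-1/d})$, and the Gaussian kernel with $\gamma_1\to0$ and width $o(n^{-1/d}\sqrt{\log(1/\gamma_1)})$. It does not cover a wide kernel with fixed $\gamma_1$, so it does not contradict the ratios measured by Yang and Xu.

Section 2 recalls the model and earlier results. Section 3 proves the deterministic bounds and presents the rule. Section 4 computes the screening ratios on random datasets, and Section 5 concludes.

## 2. Related works

There are $n=l+u$ inputs $x_i$, and the first $l$ have labels $y_i\in\{1,-1\}$. The kernel matrix $K$ is assumed positive definite, with smallest eigenvalue $\lambda$. The inputs are the vertices of a connected graph with symmetric weights $W_{ij}\ge0$ and degrees $D_i$. Put $\Delta=\mathrm{diag}(D_i)-W$ and
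$$L=A^{-1}\Delta A^{-1},\qquad A=\mathrm{diag}(a_i).$$
Here $a_i=1$ gives the unnormalized Laplacian, and $a_i=\sqrt{D_i}$ gives the normalized one. The latter does not depend on the scale of $W$, so we always take $a_i\ge1$.

For $\gamma_1,\gamma_2>0$, LapSVM is the problem
$$\min_{\alpha\in\mathbb R^n}\ \gamma_1\alpha^TK\alpha+\gamma_2\alpha^TKLK\alpha+\sum_{i\le l}\big(1-y_i(K\alpha)_i\big)_+ .\tag{1}$$
With $J=[I\ 0]\in\mathbb R^{l\times n}$ and $Y=\mathrm{diag}(y_i)$, its dual is
$$\min_{\beta\in[0,1]^l}\ \tfrac12\beta^TQ\beta-\sum_i\beta_i,\qquad Q=YJ(2\gamma_1K^{-1}+2\gamma_2L)^{-1}J^TY.\tag{2}$$
Both solutions are unique, and from now on $\alpha$ and $\beta$ denote them. The margins are $m_i=y_i(K\alpha)_i=(Q\beta)_i$. The Karush–Kuhn–Tucker (KKT) conditions read
$$2\gamma_1\alpha+2\gamma_2LK\alpha=J^TY\beta,\qquad \beta_i=0\text{ if }m_i>1,\qquad\beta_i=1\text{ if }m_i<1.\tag{3}$$

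A *safe rule* is any procedure that declares $\beta_i=0$ or $\beta_i=1$ for some indices and is never wrong. Whatever information and time it uses, the fraction of samples that it fixes is at most
$$S^*=\tfrac1l\,\#\{i:\beta_i\in\{0,1\}\}.$$

SSR uses the solution $\beta^{(0)}$ and the matrix $Q^{(0)}$ at smaller parameters. With $H=Q+Q^{(0)}$, it fixes sample $i$ when
$$\Big|\tfrac12(H\beta^{(0)})_i-1\Big|>\sqrt{Q_{ii}}\,\sqrt{\beta^{(0)T}\big(\tfrac14HQ^{-1}H-Q^{(0)}\big)\beta^{(0)}}.\tag{4}$$
Theorem 4 of Yang and Xu (2018) prints $Q_{ii}$ in place of $\sqrt{Q_{ii}}$. Their proof yields the square root, and our result on SSR holds for both versions.

The closest earlier results concern supervised learning. Steinwart (2003, 2004) bounded the fraction of support vectors from below in terms of $R^*$. Bartlett and Tewari (2007) showed that sparsity is lost where a loss function estimates conditional probabilities, which the hinge loss does not do. Hsu et al. (2021) studied high-dimensional models in which every sample is a support vector and the labels are interpolated. Here the loss is the hinge loss, the dimension is fixed, and the noisy labels need not be interpolated.

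For LapSVM, it is well known that the expansion $\alpha$ is dense (Tsang and Kwok, 2007), but this says nothing about $\beta$. Laplacian learning is known to form spikes at labeled points (Nadler et al., 2009; Calder et al., 2020), and maximum principles have been used for graph regression (García Trillos and Murray, 2019). We know of no earlier determination of $S^*$ for LapSVM.

## 3. Limits of safe screening for Laplacian support vector machine

The KKT conditions are first reduced to the labeled vertices. Then a feasible set for $\beta$ is constructed in the $\ell_1$ norm. The last two subsections give the finite-sample bounds and the rule.

### 3.1. Motivations

We use Kron reduction (Dörfler and Bullo, 2013). Consider the random walk with transition probabilities $W_{ij}/D_i$. Let $\Phi_{vj}$ be the probability that $j$ is the first labeled vertex met by a walk started at $v$, counting time $0$. Then $\Phi\in\mathbb R^{n\times l}$ is nonnegative, its rows sum to $1$, and $J\Phi=I$. Put
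$$C=JW\Phi,\qquad\Lambda=\mathrm{diag}(D_1,\dots,D_l)-C,\qquad T_{ij}=C_{ij}/D_i.$$
Thus $T_{ij}$ is the probability that $j$ is the first labeled vertex met after time $0$ by a walk started at $i$.

The columns of $\Phi$ are harmonic at unlabeled vertices, so $\Delta\Phi=J^T\Lambda$. Hence $\Lambda=\Phi^T\Delta\Phi$, the matrix $C$ is symmetric with row sums $D_i$, and
$$v^T\Lambda v=\sum_{i<j}C_{ij}(v_i-v_j)^2=\min\{V^T\Delta V:\ JV=v\}.\tag{5}$$

For $i\le l$, let $f_i=(K\alpha)_i/a_i$ and $z_i=a_iy_i\beta_i$, so that $m_i=a_iy_if_i$. Multiplying the first equation of (3) by $\Phi^TA$ gives
$$2\gamma_2\Lambda f=z-\zeta,\qquad\zeta=2\gamma_1\Phi^TA\alpha.\tag{6}$$
The optimal value of (1) is at most $l$, its value at $0$. Therefore $\gamma_1\lambda\|\alpha\|_2^2\le l$, and
$$\|\zeta\|_1\le2\gamma_1a_{\max}\|\alpha\|_1\le\varepsilon:=2a_{\max}\sqrt{\gamma_1nl/\lambda}.\tag{7}$$

When $\zeta=0$ and $a_i=1$, Eq. (6) resembles the divisible sandpile of Levine and Peres (2009). Each negative sample emits up to one unit of mass, the mass spreads along the random walk, and each positive sample absorbs up to one unit. The amount emitted or absorbed is $\beta_i$. Every sample that the mass reaches becomes a support vector. This picture motivates the proofs but is not used in them.

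**Lemma 1.** *For $s\in\{1,-1\}^l$, the function $V_s(\varphi)=\gamma_2\varphi^T\Lambda\varphi+\sum_i(1-s_i\varphi_i)_+$ has a minimizer $\varphi\in[-1,1]^l$. There is $b'\in[0,1]^l$ such that*
$$2\gamma_2(\Lambda\varphi)_i=s_ib'_i,\qquad b'_i=1\text{ if }\varphi_i\ne s_i,\qquad\sum_ib'_i\le2V_s(\varphi).$$

**Proof.** Clipping the coordinates to $[-1,1]$ increases neither term of $V_s$, so a minimizer exists in the cube. The first two properties are its optimality conditions. They imply
$$\sum_ib'_i=\sum_ib'_is_i\varphi_i+\sum_ib'_i(1-s_i\varphi_i)=2\gamma_2\varphi^T\Lambda\varphi+\sum_i(1-s_i\varphi_i)\le2V_s(\varphi).\qquad\square$$

### 3.2. Feasible set construction

Let $g\in\mathbb R^l$ and $b\in[0,1]^l$. Call the index $i$ *compatible* if $b_i=0$ whenever $a_iy_ig_i>1$, and $b_i=1$ whenever $a_iy_ig_i<1$. The next lemma adapts the $L^1$ contraction principle of Brezis and Strauss (1973). Its bound on $\beta$ has no factor depending on $\gamma_2$ or on the spectrum of the graph.

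**Lemma 2.** *Let $N$ be the set of incompatible indices, $\hat z_i=a_iy_ib_i$, $e=g-f$, and*
$$\delta=\|2\gamma_2\Lambda g-\hat z\|_1+\|\zeta\|_1+2\sum_{i\in N}a_i.$$
*Then*
$$\|\beta-b\|_1\le\delta,\qquad 2\gamma_2\sum_i|e_i|\sum_{j:\,e_j=0}C_{ij}\le\delta.\tag{8}$$

**Proof.** By (6),
$$z-\hat z+2\gamma_2\Lambda e=(2\gamma_2\Lambda g-\hat z)+\zeta.\tag{9}$$
Let $\tau\in[-1,1]^l$ satisfy $\tau_i=\mathrm{sign}\,e_i$ whenever $e_i\ne0$. Then every term of
$$\tau^T\Lambda e=\sum_{i<j}C_{ij}(\tau_i-\tau_j)(e_i-e_j)$$
is nonnegative. By (3), $e_i(z_i-\hat z_i)\ge0$ for compatible $i$. Also $|z_i-\hat z_i|\le a_i$ for all $i$.

First choose $\tau_i=\mathrm{sign}(z_i-\hat z_i)$ where $e_i=0$. Then $\tau^T(z-\hat z)\ge\|z-\hat z\|_1-2\sum_{i\in N}a_i$. Multiplying (9) by $\tau^T$ and using $a_i\ge1$ proves the first bound.

Next choose $\tau_i=0$ where $e_i=0$. Then $\tau^T(z-\hat z)\ge-\sum_{i\in N}a_i$. Multiplying (9) by $\tau^T$ and keeping only the pairs with $e_i\ne0=e_j$ proves the second bound. $\square$

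### 3.3. Bounds on arbitrary graphs

For $s\in\{1,-1\}^n$, let $\mathrm{err}(s)=\#\{i\le l:y_i\ne s_i\}$, and let $\mathrm{cut}(s)$ be the total weight of the edges joining opposite signs. These are the quantities of the mincut method of Blum and Chawla (2001). Define
$$\pi_i=\min\Big\{1,\ \sum_{j:\,y_j\ne y_i}C_{ij}\min\{1/D_j,\,4\gamma_2\}\Big\}.$$
Note that $\pi_i>0$ exactly when $i$ is joined to an opposite label by a path whose inner vertices are unlabeled.

**Theorem 3.** *Let $L$ be the unnormalized Laplacian. For all labels, all $\gamma_1,\gamma_2>0$ and all $s\in\{1,-1\}^n$,*
$$\sum_{i:\,\beta_i=0}\pi_i\le\varepsilon,\qquad\#\{i:\beta_i=1\}\le2\,\mathrm{err}(s)+8\gamma_2\,\mathrm{cut}(s)+\varepsilon.$$

**Proof.** Take $\varphi$ and $b'$ from Lemma 1 with the sign vector $y$. Every index is compatible with $(\varphi,b')$, so Lemma 2 gives $\|\beta-b'\|_1\le\varepsilon$. For the first bound it suffices to show $b'_i\ge\pi_i$.

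Fix $i$ and put $v_j=2\gamma_2(1-y_i\varphi_j)\ge0$. Then $D_jv_j=(Cv)_j-y_iy_jb'_j$. Suppose $y_j\ne y_i$. If $b'_j=1$, then $v_j\ge1/D_j$. Otherwise $\varphi_j=y_j$, and $v_j=4\gamma_2$. Now either $b'_i=1$, or $v_i=0$ and $b'_i=(Cv)_i$. In both cases $b'_i\ge\pi_i$.

For the second bound, take $g=Js$ and $b_i=\mathbf 1\{y_i\ne s_i\}$. Again every index is compatible. Since $g_i(\Lambda g)_i\ge0$, Eq. (5) gives
$$\|\Lambda g\|_1=g^T\Lambda g\le s^T\Delta s=4\,\mathrm{cut}(s).$$
By Lemma 2, $\|\beta-b\|_1\le8\gamma_2\,\mathrm{cut}(s)+\mathrm{err}(s)+\varepsilon$. Adding $\|b\|_1=\mathrm{err}(s)$ bounds $\sum_i\beta_i$, and the claim follows. $\square$

Suppose that all $\pi_i$ are positive and $\gamma_1$ is so small that $\varepsilon<\min_i\pi_i$. Then no safe rule can delete a single labeled sample. If moreover the classes form two correctly labeled clusters, at most $8\gamma_2\,\mathrm{cut}(s)+\varepsilon$ samples can be fixed at all. Thus the data most favorable to semi-supervised learning leave very little to screen.

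### 3.4. A sweeping rule for LapSVM

The following monotone iteration is modeled on the toppling of a sandpile. For a class $c\in\{1,-1\}$, define
$$\Gamma_c(v)_i=\Big[\min\Big\{2\gamma_2\big(1+\tfrac1{a_i}\big),\ \frac{(Cv)_i+c\,y_ia_i-3\varepsilon}{D_i}\Big\}\Big]_+.$$

**Algorithm 1** (with $t$ sweeps). For each $c\in\{1,-1\}$:

1. Start from $v=0$ and apply $v\leftarrow\Gamma_c(v)$ a total of $t$ times.
2. Declare $\beta_i=1$ for every $i$ with $y_i=-c$ and $v_i>2\gamma_2(1-1/a_i)$.

One sweep requires one linear solve with the unlabeled block of $\Delta$, which is the same matrix for all parameters. The kernel enters only through $\lambda$.

**Theorem 4.** *Algorithm 1 is safe for both Laplacians, all $\gamma_1,\gamma_2>0$ and all $t$.*

**Proof.** Let $\bar f$ be $f$ clipped to $[-1,1]$, and put $h_i=(f_i-1)_+$. If $f_i>1$, then $z_i\le0$ by (3), and
$$2\gamma_2(\Lambda h)_i\le2\gamma_2(\Lambda f)_i\le|\zeta_i|.$$
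If $f_i\le1$, then $(\Lambda h)_i\le0$. The coordinates of $\Lambda h$ sum to zero, so $2\gamma_2\|\Lambda h\|_1\le2\sum_{f_i>1}|\zeta_i|$. The part of $f$ below $-1$ is treated in the same way. Hence
$$2\gamma_2\Lambda\bar f=z-\zeta',\qquad\|\zeta'\|_1\le3\|\zeta\|_1\le3\varepsilon.$$

Put $w_i=2\gamma_2(1+c\bar f_i)\ge0$. Then $D_iw_i\ge(Cw)_i+c\,y_ia_i\beta_i-3\varepsilon$. If $y_i=-c$ or $\beta_i=1$, then $cy_i\beta_i\ge cy_i$. In the remaining case $y_i=c$ and $m_i\ge1$, so $w_i\ge2\gamma_2(1+1/a_i)$. This proves $w\ge\Gamma_c(w)$.

Since $\Gamma_c$ is monotone and $w\ge0$, every iterate satisfies $v\le w$. For a declared index we obtain $y_i\bar f_i<1/a_i\le1$. Therefore $m_i<1$ and $\beta_i=1$. $\square$

## 4. Screening ratios on random datasets

### 4.1. Setting

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)$, with only the first $l$ labels observed. The input has a continuous positive density on $[0,1]^d$, where $d$ is fixed. The function $\eta(x)=P(y=1\mid x)$ is measurable, and $\eta(x)\notin\{0,\frac12,1\}$ almost surely. Write
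$$s(x)=\mathrm{sign}(2\eta(x)-1),\qquad p(x)=\max\{\eta(x),1-\eta(x)\},\qquad R^*=E[1-p(x)].$$

Set $W_{ij}=1/k$ if one of $x_i,x_j$ is among the $k$ nearest neighbors of the other, and $W_{ij}=0$ otherwise. By Stone's lemma, a point is among the $k$ nearest neighbors of at most $c_dk$ others (Devroye et al., 1996). So $1\le D_i\le\bar D$ for a constant $\bar D$.

Let $n\to\infty$ and $r_n=(k/n)^{1/d}$. Limits of random quantities are in probability, and "almost all $i$" means all but $o(l)$ labeled indices. The conditions are as follows.

- **(A1)** $k/\log n\to\infty$ and $k/n\to0$. If $d\le2$, also $lk/n\to\infty$.
- **(A2)** $\gamma_2\to\gamma\in(0,\infty]$ and $\gamma_2r_n^2=o(l/n)$. For the normalized Laplacian, $\gamma<\infty$.
- **(A3)** $\gamma_1\|\alpha\|_1=o(l)$.

Conditions (A1) and (A2) imply $l\to\infty$. For bounded $\gamma_2$, (A2) asks for $l/n\gg r_n^2$, which is the label rate identified by Calder et al. (2020) for well-posed Laplacian learning. Condition (A3) is what we mean by *graph-dominated*. It can be guaranteed before training.

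**Lemma 5.** *Under (A1) and (A2), condition (A3) holds in each of the following cases.*

*(a) $\gamma_1n/(\lambda l)\to0$.*

*(b) $n=O(l)$, $\gamma<\infty$, the kernel is $\exp(-\|x-x'\|^2/2\sigma^2)$, $\gamma_1\to0$ and $\sigma=o(n^{-1/d}\sqrt{\log(1/\gamma_1)})$.*

*(c) $n=O(l)$, $\gamma<\infty$, the kernel is $\exp(-\|x-x'\|)$ and $\gamma_1=o(n^{-1/d})$.*

**Proof.** Case (a) follows from (7).

In case (b) take $\Omega=\sqrt{\log(1/\gamma_1)}/\sigma$. In case (c) take $n^{1/d}\ll\Omega\ll1/\gamma_1$. Let $\kappa$ be the minimum of the Fourier transform of the kernel over the ball of radius $\Omega$. Up to constants, $\kappa$ equals $\sigma^d\sqrt{\gamma_1}$ in (b) and $\Omega^{-d-1}$ in (c). In both cases
$$n\Omega^{-d}\to0,\qquad\gamma_1/(\Omega^d\kappa)\to0.$$

Fix a real Schwartz function $\chi$ with $\chi(0)=1$ whose Fourier transform is supported in the unit ball. Define
$$G(x)=\sum_{i\le n}\mathrm{sign}(\alpha_i)\chi(\Omega(x-x_i)),\qquad\xi_j=\sum_{i\ne j}|\chi(\Omega(x_j-x_i))|.$$
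Then $|G(x_j)-\mathrm{sign}\,\alpha_j|\le\xi_j$. Since the density is bounded, expanding the squares gives
$$E\xi_j^2=O(n\Omega^{-d}),\qquad E\int\Big(\sum_i|\chi(\Omega(x-x_i))|\Big)^2dx=O(n\Omega^{-d}).$$
So $\|\xi\|_2^2=o(n)$. The Fourier formula for the norm of the reproducing kernel Hilbert space $\mathcal H$ gives
$$\gamma_1\|G\|_{\mathcal H}^2=O(\gamma_1\|G\|_{L^2}^2/\kappa)=o(n).$$

Both regularizers in (1) are at most $l$, and $\|L\|\le2\bar D$. Hence (3) gives $\gamma_1\|\alpha\|_2=O(\sqrt l)$. By the reproducing property,
$$\gamma_1\|\alpha\|_1\le\gamma_1\sqrt{\alpha^TK\alpha}\,\|G\|_{\mathcal H}+\gamma_1\|\alpha\|_2\|\xi\|_2=o(\sqrt{ln})=o(l).\qquad\square$$

The next lemma shows that $C$ averages over many nearby labels.

**Lemma 6.** *Assume (A1) and (A2). The graph is connected with probability tending to $1$, and the following hold.*

*(a) $\sum_{i\le l}(D_i-1)=o(l)$.*

*(b) For a fixed Lipschitz function $h$, the vector $(h(x_i))_{i\le l}$ satisfies $\gamma_2h^T\Lambda h=o(l)$.*

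*(c) For a fixed bounded measurable function $\psi(x,y)$, with $\bar\psi(x)=E[\psi(x,y)\mid x]$,*
$$\sum_{i\le l}\Big|\sum_{j\le l}C_{ij}\psi(x_j,y_j)-\bar\psi(x_i)\Big|=o(l).$$

**Proof.** Fix a small $\vartheta>0$. By Chernoff's bound and a union bound, with probability tending to $1$, the ball around each $x_i$ that reaches its $k$-th neighbor has probability between $(1-\vartheta)k/n$ and $(1+\vartheta)k/n$. Its radius then lies between $c_1r_n$ and $c_2r_n$ for constants $c_1,c_2>0$. Also, with probability tending to $1$, a grid of side about $c_1r_n/(3\sqrt d)$ has no empty cell, so the graph is connected.

We work on the event that the graph is connected and all edges have length at most $c_2r_n$. This event depends only on the inputs and is invariant under their permutations.

*(a)* With probability tending to $1$, the point $x_1$ is farther than $2c_2r_n$ from the boundary. Within that distance the density is constant up to a factor $1+o(1)$. Hence all neighbors of $x_1$ lie in the ball around $x_1$ of probability $(1+2\vartheta)k/n$. This ball contains at most $(1+3\vartheta)k$ inputs with probability tending to $1$. So $D_1\to1$, and (a) follows from boundedness and symmetry.

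*(b)* Eq. (5) gives $h^T\Lambda h=O(nr_n^2)$. Now apply (A2).

*(c)* We first show that
$$\sum_{i,j}C_{ij}^2=o(l).\tag{10}$$

Suppose $lk/n\to\infty$. Let $t_i$ be the expected time for a walk from $i$ to return to the labeled set. Kac's formula gives $\sum_{i\le l}D_it_i=\sum_{v\le n}D_v\le\bar Dn$. Each step enters a given vertex with probability at most $1/k$. So for every positive integer $M$,
$$\sum_jT_{ij}^2\le\max_jT_{ij}\le M/k+t_i/M.$$
Summing over $i$ with $M=\lceil\sqrt{nk/l}\,\rceil$ proves (10).

Suppose instead $d\ge3$. We use Theorem 4 of von Luxburg et al. (2011) on the unweighted symmetric $k$-nearest neighbor graph. For two inputs at a fixed positive distance from the boundary and from each other, it shows that their effective resistance differs from the sum of their reciprocal degrees by $O(\log(n/k)/k^2)$, with probability tending to $1$. For our weights $1/k$, the resistance $\mathsf R_{12}$ therefore satisfies
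$$\mathsf R_{12}-1/D_1-1/D_2\to0.$$

Let $\tilde C_{ij}=C_{ij}/\sqrt{D_iD_j}$ and $o=(D_1^{-1/2},-D_2^{-1/2},0,\dots,0)^T$. By (5), Kron reduction preserves resistances, so $\mathsf R_{12}=o^T(I-\tilde C)^+o$. The spectrum of $\tilde C$ lies in $[-1,1]$, and $o$ is orthogonal to the eigenspace of $1$. Since $1/(1-x)\ge1+x+x^2/2$ on $[-1,1)$,
$$\mathsf R_{12}\ge o^T\big(I+\tilde C+\tfrac12\tilde C^2\big)o\ge\frac1{D_1}+\frac1{D_2}+\frac{\sum_jC_{1j}^2}{2\bar D^3}-2T_{12}-(T^2)_{12}.$$
The matrices $T$ and $T^2$ are stochastic. By symmetry, their $(1,2)$ entries have expectation at most $1/(l-1)$. Hence $\sum_jC_{1j}^2\to0$, and (10) follows from boundedness and symmetry.

Now write $\psi_j=\psi(x_j,y_j)$ and $\bar\psi_j=\bar\psi(x_j)$. The expression inside the absolute value in (c) equals
$$\sum_jC_{ij}(\psi_j-\bar\psi_j)+(D_i-1)\bar\psi_i+\sum_jC_{ij}(\bar\psi_j-\bar\psi_i).$$
Given the inputs, the first term has mean zero and variance $O(\sum_jC_{ij}^2)$. It contributes $o(l)$ by (10). The second contributes $o(l)$ by (a). For any Lipschitz $h$, the Cauchy–Schwarz inequality bounds the contribution of the third by
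$$2\bar D\sum_{i\le l}|\bar\psi_i-h(x_i)|+\sqrt{2\bar Dl\,h^T\Lambda h}=2\bar Dl\,E|\bar\psi-h|+o(l).$$
Here we used (b) and $\gamma>0$. Lipschitz functions are dense in $L^1$, so (c) follows. $\square$

### 4.2. The ceiling for all safe rules

Put $\theta(x)=\min\{4\gamma,1/p(x)\}$. With the convention $\theta/\infty=0$, define
$$\big(b(x,y),\,m(x,y)\big)=\begin{cases}\big((1-p)\theta,\ 1\big),&y=s(x),\\[2pt]\big(p\theta,\ -1+\theta/(2\gamma)\big),&y\ne s(x),\end{cases}$$
and
$$\Psi=E\big[(1-p(x))\,\mathbf 1\{4\gamma p(x)>1\}\big].$$

**Theorem 7.** *Under (A1)–(A3),*
$$\sum_{i\le l}|\beta_i-b(x_i,y_i)|=o(l),\qquad\sum_{i\le l}\min\{1,|m_i-m(x_i,y_i)|\}=o(l).\tag{11}$$
*Consequently, almost all labeled samples have $\beta_i>0$, and $S^*\le R^*+o(1)$. If $P(4\gamma p(x)=1)=0$, then $S^*\to\Psi$. In particular,*
$$S^*\to0\quad\text{for }\gamma\le\tfrac14,\qquad\qquad S^*\to R^*\quad\text{for }\gamma\ge\tfrac12.$$

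**Proof.** We construct an approximate solution and apply Lemma 2. Write $s_i=s(x_i)$ and $p_i=p(x_i)$. Let $\theta_i=\min\{4\gamma_2,1/p_i\}$, which differs from $\theta(x_i)$ by $o(1)$ uniformly in $i$.

Take $\varphi$ and $b'$ from Lemma 1 with the Bayes signs $s_i$. For every Lipschitz $h$ with values in $[-1,1]$, Lemma 6(b) gives $V_s(\varphi)\le V_s(h)=l\,E|s-h|+o(l)$. Since $E|s-h|$ can be made arbitrarily small,
$$\|b'\|_1=o(l),\qquad\varphi_i=s_i\text{ for almost all }i.$$

Define
$$q_i=s_i\theta_i\mathbf 1\{y_i\ne s_i\},\qquad\bar q_i=s_i\theta_i(1-p_i),\qquad b_i=y_i(\bar q_i-q_i),$$
$$\hat g=\varphi-q/(2\gamma_2),\qquad g_i=\hat g_i/a_i.$$
Thus $b_i=(1-p_i)\theta_i$ if $y_i=s_i$, and $b_i=p_i\theta_i$ otherwise. Both values lie in $[0,1]$.

Every index with $\varphi_i=s_i$ is compatible. Indeed, if $y_i=s_i$, then $y_i\hat g_i=1$. If $y_i\ne s_i$, then $y_i\hat g_i=-1+\theta_i/(2\gamma_2)\le1$. This inequality is strict only when $\theta_i=1/p_i$, and in that case $b_i=1$. Hence $|N|=o(l)$.

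The residual of $\hat g$ is
$$2\gamma_2(\Lambda\hat g)_i-y_ib_i=s_ib'_i-(D_i-1)q_i+\big((Cq)_i-\bar q_i\big).$$
Its $\ell_1$ norm is $o(l)$, by Lemma 6(a), Lemma 6(c) and the uniform convergence of $\theta_i$. For the unnormalized Laplacian this is the residual required in Lemma 2.

For the normalized Laplacian, note that $|\hat g_i|\le3$ and $\|\Lambda v\|_1\le2\sum_iD_i|v_i|$ for every $v$. Also $D_i(1-1/a_i)$ and $a_i-1$ are both at most $D_i-1$. Passing from $(\hat g,Yb)$ to $(g,\hat z)$ therefore adds at most $(12\gamma_2+1)\sum_i(D_i-1)=o(l)$.

Finally, $\|\zeta\|_1=o(l)$ by (7) and (A3). So $\delta=o(l)$ in Lemma 2, which proves the first part of (11).

For the margins, let $Z=\{j:g_j=f_j\}$. When $y=s(x)$, we have $0<b(x,y)<1$. So almost all $j$ with $y_j=s_j$ have $0<\beta_j<1$ and $\varphi_j=s_j$. These indices satisfy $m_j=1$ and belong to $Z$. Apply Lemma 6(c) to $\mathbf 1\{y=s(x)\}$, whose conditional mean exceeds $1/2$. Since the column sums of $C$ are bounded, we get $\sum_{j\in Z}C_{ij}\ge1/4$ for almost all $i$.

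By the second bound in (8) and $\gamma>0$, the sum of $|g_i-f_i|$ over these $i$ is $o(l)$. Since $m_i=y_i\hat g_i-a_iy_i(g_i-f_i)$, the second part of (11) follows.

It remains to count. The limit $b(x,y)$ is positive almost surely, so $\beta_i=0$ for only $o(l)$ indices. It is less than $1$ unless $y\ne s(x)$ and $4\gamma p(x)\ge1$, which bounds the number of indices with $\beta_i=1$ from above. If $y\ne s(x)$ and $4\gamma p(x)>1$, then $m(x,y)<1$. Almost all such samples therefore have $m_i<1$ and $\beta_i=1$. The law of large numbers and $1/2<p<1$ give the stated limits. $\square$

Since $R^*<1/2$, every safe rule asymptotically leaves more than half of the variables in (2).

This loss of sparsity is not caused by fitting the noise. For $\gamma\ge1$, we have $m(x,y)<0$ when $y\ne s(x)$. So LapSVM assigns the Bayes label to almost all labeled inputs, including those whose labels disagree with it. Moreover, for $\gamma\ge1/2$, the dual variable of a sample with $y_i=s(x_i)$ approximates the odds $(1-p(x_i))/p(x_i)$. The dual solution estimates conditional probabilities although the loss is the hinge loss.

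### 4.3. Comparison of two rules

The last theorem shows how much room for improvement lies below the ceiling.

**Theorem 8.** *Assume (A1), (A2) and $\gamma_1nl/\lambda\to0$.*

*(a) For every $\vartheta>0$ there is $t$, independent of $n$, such that Algorithm 1 with $t$ sweeps fixes at least $(\Psi-\vartheta)l$ samples with probability tending to $1$.*

*(b) Let $\gamma<\infty$, and let the previous parameters be $(\gamma_1/\rho,\gamma_2/\rho)$ for a fixed $\rho>1$. Then SSR fixes $o(l)$ samples, with either $\sqrt{Q_{ii}}$ or $Q_{ii}$ in (4).*

**Proof.** The hypothesis gives $\varepsilon\to0$, and hence (A3).

*(a)* Fix $c$ and define
$$\psi_0=0,\qquad\psi_{t+1}(x,y)=\big[\min\{4\gamma,\ \bar\psi_t(x)+cy\}\big]_+.$$
Both $\psi_t$ and the $t$-th iterate $v^{(t)}$ of Algorithm 1 are bounded by $t$. We claim that, for fixed $t$,
$$\sum_i|v^{(t)}_i-\psi_t(x_i,y_i)|=o(l).\tag{12}$$
Suppose that this holds for $t$. Multiplication by $C$ increases $\ell_1$ norms by at most $\bar D$. So Lemma 6(c) shows that $Cv^{(t)}$ is within $o(l)$ of $(\bar\psi_t(x_i))_i$ in $\ell_1$. Lemma 6(a), $\varepsilon\to0$ and $\gamma_2\to\gamma$ then give (12) for $t+1$.

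Fix $x$ with $s(x)=c$ and $4\gamma p(x)>1$. The sequence $u_t=\bar\psi_t(x)$ is nondecreasing, and $u_{t+1}\ge p\min\{4\gamma,u_t+1\}$. If it never exceeded $1$, its limit $u\le1$ would satisfy
$$u\ge\min\{4\gamma p,\ p(u+1)\}>u,$$
which is impossible. So $u_t>1$ for large $t$, and then $\psi_{t+1}(x,-c)>0$.

The threshold $2\gamma_2(1-1/a_i)$ has average $o(1)$. By (12), almost all $i$ with $y_i=-c$ and $\psi_t(x_i,y_i)>0$ are declared. Summing over $c$ and taking $t$ large proves (a) by monotone convergence.

*(b)* Here $Q^{(0)}=\rho Q$. Test (4) becomes
$$\Big|\frac{1+\rho}{2\rho}\,m^{(0)}_i-1\Big|>\frac{\rho-1}2\sqrt{Q_{ii}}\,\sqrt{\beta^{(0)T}Q\beta^{(0)}},$$
where $m^{(0)}=Q^{(0)}\beta^{(0)}$. Theorem 7 applies at the previous parameters. It shows that $|m_i^{(0)}|\le2$ for almost all $i$, and that $\|\beta^{(0)}\|_2^2$ is at least a constant multiple of $l$. Furthermore,
$$Q\succeq(2\gamma_1/\lambda+4\gamma_2\bar D)^{-1}I,$$
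and this scalar is bounded away from $0$. The left side of the test is thus bounded for almost all $i$. The right side is at least a constant multiple of $\sqrt l$, and this remains true with $Q_{ii}$ in place of $\sqrt{Q_{ii}}$. $\square$

## 5. Conclusion

This paper determines how far safe screening can go for graph-dominated LapSVM on nearest neighbor graphs with noisy labels. Under (A1)–(A3) and for $\gamma_2\ge1/2$, the best possible ratio tends to the Bayes error. Under the further conditions of Theorem 8, the ratio of SSR can be raised from $0$ to arbitrarily near $R^*$, and no safe rule can raise it further. In this model, a larger ratio is possible only if the kernel term $\gamma_1\|\alpha\|_1$ is not negligible compared with $l$.

The exact ceiling remains open for wide kernels with fixed $\gamma_1$, for graphs of fixed degree, for iterated Laplacians, and for the normalized Laplacian with unbounded $\gamma_2$.
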